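\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Order-Optimal Decentralized Multi-access Coded Caching: One-Shot Delivery for Every Association and Characteristic-Zero Linear Coding for Random Associations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $N$ files broadcasts to $K\le N$ users. Each user is connected to at most $r$ of $c$ caches, and each cache holds a fraction $\gamma$ of the library. For an arbitrary user-to-cache association we define a number $\Lambda$, computable by a linear program, and give a delivery scheme for decentralized prefetching with rate at most $(r+1)\Lambda$. For $\gamma\le 1/(2r)$, no scheme with uncoded prefetching and one-shot (XOR) delivery improves on it by more than a factor depending only on $r$, even if its prefetching is centralized and designed for the association. We then let $K=\lfloor c^{\alpha}\rfloor$ users choose $r$ caches each at random, where $\alpha\in(0,r)$ is not an integer, $\gamma$ is small and fixed, and $c\to\infty$. With high probability our scheme has rate of order $\gamma^{-\lceil\alpha\rceil}$. We prove that this order is optimal among all linear schemes over fields of characteristic zero, with any file size and with coded prefetching allowed. The index coding bound is only of order $\gamma^{-1}$ for these associations, and the converse rests instead on a new balancing lemma for arrangements of subspaces.
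\end{abstract}
\begin{IEEEkeywords}
Coded caching, decentralized caching, index coding, multi-access coded caching, random association.
\end{IEEEkeywords}

\section{Introduction}

Coded caching reduces the load on a shared link by using stored content to make one transmission useful to many users \cite{MaN1}. Caches are filled in a prefetching phase, and demands are served in a later delivery phase. If every user has its own cache holding a fraction $\gamma$ of the library, a rate below $1/\gamma$ suffices for any number of users. This remains true under decentralized prefetching, in which the caches are filled independently at random \cite{MaN2}.

In multi-access coded caching \cite{HKD}, a user reads several caches, and the rate depends on which users read which caches. The best understood case is the combinatorial association, where every set of $r$ caches serves the same number of users. The centralized scheme of \cite{MKR} is optimal for it under uncoded prefetching \cite{BE}, and coded prefetching is studied in \cite{NR}. Schemes for associations built from combinatorial designs appear in \cite{CWEC}. For $r=1$, unequal and random cache populations are treated in \cite{PUE} and \cite{MSPE}.

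Dutta, Thomas and Rajan \cite{DTR} considered decentralized prefetching with any number of users on each set of $r$ caches. They proved by index coding that their scheme is optimal when these numbers are nonincreasing in a particular order, and they left arbitrary associations open. More recently, Yang \emph{et al.} \cite{Yang} treated arbitrary associations under centralized prefetching by graph coloring heuristics, which come close to the index coding bound in experiments with ten caches. Brunero and Elia \cite{BE} gave lower bounds on the rate averaged over random associations. These works do not determine the order of the optimal rate for an arbitrary or a random association with $r\ge2$.

This paper determines that order for the classes of schemes named below. The answer is not the index coding bound. That bound, like the cut-set bound, is large only if many users are confined to about $1/\gamma$ caches. A sparse random association has no such cluster, and yet its optimal rate can be a high power of $1/\gamma$. The results are as follows.
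\begin{itemize}
\item For every association in which a user reads at most $r$ caches, we give a delivery scheme for decentralized prefetching with rate at most $(r+1)\Lambda$, where $\Lambda$ is defined in \eqref{eq:Lambda} (Theorem~\ref{thm:scheme}).
\item If $\gamma\le1/(2r)$, every scheme with uncoded prefetching and one-shot delivery has rate at least $\Lambda$ divided by a constant depending only on $r$ (Theorem~\ref{thm:oneshot}). This class contains the scheme of \cite{DTR} and all schemes given by placement delivery arrays \cite{PDA} or by coloring the conflict graph \cite{Yang}. Within it, the question of \cite{DTR} is settled up to that constant, and decentralized prefetching is order-optimal for all associations at once.
\item Suppose that $\lfloor c^\alpha\rfloor$ users each choose $r$ of the $c$ caches at random, where $\alpha\in(0,r)$ is not an integer. For small fixed $\gamma$ and $c\to\infty$, the optimal rate among all linear schemes in characteristic zero is $\Theta(\gamma^{-\lceil\alpha\rceil})$ with high probability (Theorems~\ref{thm:linear} and~\ref{thm:stair}). Thus the rate rises by a factor of order $1/\gamma$ each time the number of users passes a power of $c$. The converse allows any file size, coding across files, and prefetching designed for the association.
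\end{itemize}
The constants are not optimized. The converses do not cover nonlinear schemes or general linear schemes over a fixed finite field.

Section~\ref{sec:model} gives the model and reviews the index coding bound. Section~\ref{sec:delivery} describes the delivery scheme, and Section~\ref{sec:opt} proves the one-shot converse. Section~\ref{sec:linear} treats linear schemes and random associations. Section~\ref{sec:concl} concludes the paper.

\textit{Notations:} We write $[k]=\{1,\ldots,k\}$. For symmetric matrices, $\preceq$ is the positive semidefinite order. The identity is $I$, the operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

\section{System Model and Preliminaries}
\label{sec:model}

The server holds files $W^1,\ldots,W^N$ of $F$ symbols each. There are $c$ caches, each storing at most $MF$ symbols, where $0<M<N$. Put
\[
\gamma=\frac MN,\qquad \rho=\frac{\gamma}{1-\gamma}.
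\]
There are $K\le N$ users. User $u$ reads the caches in its \emph{access set} $\C_u\subseteq[c]$, where $|\C_u|\le r$. The list $(\C_u)_{u\in[K]}$ is the \emph{association}, and it may contain repetitions. User $u$ demands $W^{d(u)}$ and must recover it from its caches and the broadcast. A scheme has rate $R$ if it sends at most $RF$ symbols for every vector of distinct demands. The per user rate used in \cite{DTR} is $R/K$.

Prefetching is \emph{uncoded} if every cache stores a subset of the library symbols. In that case $\cS(x)$ denotes the set of caches storing the symbol $x$, and $W^i_{\cS}$ consists of the symbols $x$ of $W^i$ with $\cS(x)=\cS$. In \emph{decentralized prefetching} \cite{MaN2}, every cache independently stores a random fraction $\gamma$ of every file. Then, with probability tending to one as $F\to\infty$,
\begin{equation}
|W^i_{\cS}|=\gamma^{|\cS|}(1-\gamma)^{c-|\cS|}F+o(F).
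\label{eq:size}
\end{equation}
We ignore the $o(F)$ terms, as is customary.

We consider two classes of schemes. In both, the prefetching may depend on the association.
\begin{itemize}
\item A scheme is \emph{linear} over a field if every stored symbol and every transmitted symbol is a linear function of the whole library.
\item A linear scheme with uncoded prefetching is \emph{one-shot} if every requested symbol that a user lacks occurs in a transmitted symbol whose other terms are all in that user's caches.
\end{itemize}

\subsection{The Index Coding Bound}

Fix uncoded prefetching and distinct demands. A set of requested symbols is a \emph{generalized independent set} if each of its nonempty subsets contains a symbol whose requester has no member of that subset in its caches. The size of such a set is a lower bound on the length of a linear delivery \cite{DSC}.

Given such a set, repeatedly pick a requester of this kind and delete its symbols. This orders the users so that no symbol in the set is cached by its own requester or by an earlier user. Conversely, every order gives a generalized independent set in this way. Under \eqref{eq:size}, the best resulting bound on the rate is therefore
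\begin{equation}
R_{\rm IC}=\max_{(u_1,\ldots,u_K)}\ \sum_{i=1}^{K}(1-\gamma)^{|\C_{u_1}\cup\cdots\cup\C_{u_i}|},
\label{eq:IC}
\end{equation}
where the maximum is over all orders of the users. This is the method of \cite{WTP}, also used in \cite{BE,DTR,Yang}.

\section{Delivery Scheme}
\label{sec:delivery}

In the scheme of \cite{DTR}, a user is always served through its whole access set. We split its demand among the subsets of that set. A small subset takes part in more multicast transmissions, but more users compete for it.

\subsection{Assignment of Users to Subsets of Caches}

For a set $\cU$ of users, let $\cD(\cU)$ be the family of all subsets of their access sets, including the empty set. Define
\begin{equation}
\Lambda=\max_{\emptyset\ne\cU\subseteq[K]}\ \frac{|\cU|}{\sum_{B\in\cD(\cU)}\rho^{|B|}} .
\label{eq:Lambda}
\end{equation}

\begin{lemma}
\label{lem:flow}
$\Lambda$ is the least $\lambda$ for which there are numbers $x_{u,B}\ge0$, indexed by $u\in[K]$ and $B\subseteq\C_u$, such that
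\begin{equation}
\sum_{B\subseteq\C_u}x_{u,B}=1\ \text{ for all }u,\qquad
\sum_{u:\,B\subseteq\C_u}x_{u,B}\le\lambda\rho^{|B|}\ \text{ for all }B.
\label{eq:LP}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Join a source to every user with capacity $1$. Join $u$ to every $B\subseteq\C_u$ with infinite capacity, and join $B$ to a sink with capacity $\lambda\rho^{|B|}$. Solutions of \eqref{eq:LP} are flows of value $K$. By the max-flow min-cut theorem, such a flow exists exactly when $|\cU|\le\lambda\sum_{B\in\cD(\cU)}\rho^{|B|}$ for all $\cU$.
\end{IEEEproof}

Thus $\Lambda$ is the value of a linear program with at most $2^rK+1$ variables.

\subsection{Delivery Algorithm}

The delivery is given in Algorithm~\ref{alg}. Strings of unequal length are padded with zeros before they are added. The sign $\oplus$ is addition in the symbol field, which may be any field.

\begin{algorithm}
\caption{Delivery for an arbitrary association}
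\label{alg}
\begin{algorithmic}[1]
\STATE Solve \eqref{eq:LP} with $\lambda=\Lambda$.
\STATE For every $u$ and every $\cS$ disjoint from $\C_u$, split $W^{d(u)}_{\cS}$ into pieces $W^{u,B}_{\cS}$, $B\subseteq\C_u$, in the proportions $x_{u,B}$.
\STATE For all disjoint $B$ and $\cS$, let $V_{B,\cS}$ be the concatenation over $u$ of the pieces $W^{u,B}_{\cS}$.
\FOR{$j=0,1,\ldots,r$}
\FOR{\textbf{all} $\cT\subseteq[c]$ with $|\cT|\ge j$}
\STATE transmit $\bigoplus_{B\subseteq\cT,\ |B|=j}V_{B,\cT\setminus B}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

For each $j$, the transmissions are those of \cite{MKR,DTR} for access degree $j$, with the sets $B$ acting as users. Different degrees are served separately, as in \cite{BE}.

\subsection{Transmission Rate}

\begin{theorem}
\label{thm:scheme}
For every association and decentralized prefetching, Algorithm~\ref{alg} is a one-shot scheme that meets all demands with rate at most $(r+1)\Lambda$.
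\end{theorem}
\begin{IEEEproof}
To obtain $W^{u,B}_{\cS}$, user $u$ uses the transmission with $j=|B|$ and $\cT=\cS\cup B$. Any other term $V_{B',\cT\setminus B'}$ is stored in every cache of $B\setminus B'$, which is a nonempty subset of $\C_u$. Hence the user can cancel all other terms.

By \eqref{eq:size} and \eqref{eq:LP}, the length of $V_{B,\cT\setminus B}$ is at most
\[
\Lambda\rho^{j}\gamma^{|\cT|-j}(1-\gamma)^{c-|\cT|+j}F=\Lambda\gamma^{|\cT|}(1-\gamma)^{c-|\cT|}F .
\]
Summing over $\cT$ gives at most $\Lambda F$ for each of the $r+1$ values of $j$.
\end{IEEEproof}

\begin{remark}
\label{rem:DTR}
Suppose that all access sets have size $r$. The choice $x_{u,\C_u}=1$ gives the general scheme of \cite{DTR}. Let $\cT$ contain each cache independently with probability $\gamma$. The rate of that scheme is $\rho^{-r}$ times the expected largest multiplicity of an access set inside $\cT$. It is therefore at least $(1-o(1))\rho^{-r}$ whenever the association has an unbounded number of pairwise disjoint access sets.
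\end{remark}

\begin{example}
\label{ex:graph}
Let $r=2$, and let the access sets be the edges of a simple $d$-regular graph on $[c]$. A set $\cU$ of edges covers at least $2|\cU|/d$ vertices, with equality for the set of all edges. Hence
\[
\frac1\Lambda=\frac1K+\frac{2\rho}{d}+\rho^2 .
\]
For a long cycle and $\gamma=0.01$ we get $\Lambda<99$, whereas the rate of the scheme of \cite{DTR} tends to $9801$.
\end{example}

\section{Optimality of the Delivery Scheme}
\label{sec:opt}

Fix any uncoded prefetching, and let $\cU$ attain the maximum in \eqref{eq:Lambda}. Write $\cD=\cD(\cU)$ and $\theta=2^{r+2}\gamma$. For $B\in\cD$, let $\Gamma(B)=\{a\notin B:B\cup\{a\}\in\cD\}$. Starting from the largest sets, define
\[
g(B)=1+\theta\sum_{a\in\Gamma(B)}g(B\cup\{a\}).
\]
Since $\cD$ is closed under taking subsets, expanding the recursion gives
\begin{equation}
g(\emptyset)=\sum_{B\in\cD}|B|!\,\theta^{|B|}\le r!\,2^{r(r+2)}\sum_{B\in\cD}\rho^{|B|}.
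\label{eq:g}
\end{equation}
For $u\in\cU$ and a library symbol $x$, call the pair $(u,x)$ \emph{typical} if $\cS(x)\cap\C_u=\emptyset$ and
\begin{equation}
\sum_{a\in\Gamma(B)\cap\cS(x)}g(B\cup\{a\})\le\theta\sum_{a\in\Gamma(B)}g(B\cup\{a\})\qquad\text{for all }B\subseteq\C_u .
\label{eq:typical}
\end{equation}
The next proof is a weighted form of the classical branching argument for intersecting families \cite{EL}.

\begin{lemma}
\label{lem:branch}
In a one-shot delivery for distinct demands, one transmitted symbol serves at most $g(\emptyset)$ typical pairs.
\end{lemma}
\begin{IEEEproof}
For $B\in\cD$, let $\mathcal Q_B$ be the set of typical pairs $(u,x)$ served by this symbol with $B\subseteq\C_u$. We show $|\mathcal Q_B|\le g(B)$ by downward induction on $|B|$.

If $\mathcal Q_B$ is nonempty, pick $(u,x)$ in it. Any other pair $(u',x')\in\mathcal Q_B$ has $x'\ne x$, because the demands are distinct. User $u'$ must cancel $x$, so there is a cache $a\in\cS(x)\cap\C_{u'}$. Since $\cS(x)$ misses $\C_u$, we have $a\notin B$. Thus $a\in\Gamma(B)$ and $(u',x')\in\mathcal Q_{B\cup\{a\}}$. The induction hypothesis and \eqref{eq:typical} give
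\[
|\mathcal Q_B|\le1+\sum_{a\in\Gamma(B)\cap\cS(x)}g(B\cup\{a\})\le g(B).
\]
The case $B=\emptyset$ is the claim.
\end{IEEEproof}

\begin{theorem}
\label{thm:oneshot}
Let $\gamma\le1/(2r)$. For every association, every one-shot scheme with uncoded prefetching has rate
\[
R\ge\frac{\Lambda}{4\,r!\,2^{r(r+2)}} .
\]
\end{theorem}
\begin{IEEEproof}
Fix $u\in\cU$ and let $x$ be a uniformly random library symbol. Each cache stores $x$ with probability at most $\gamma$. Hence $\cS(x)$ meets $\C_u$ with probability at most $1/2$. By Markov's inequality, each of the at most $2^r$ conditions in \eqref{eq:typical} fails with probability at most $2^{-r-2}$. So $(u,x)$ is typical with probability at least $1/4$.

Under a uniformly random vector of distinct demands, each $d(u)$ is uniform on $[N]$. Some such vector therefore requires at least $|\cU|F/4$ typical pairs to be served. Lemma~\ref{lem:branch} gives $RF\,g(\emptyset)\ge|\cU|F/4$, and \eqref{eq:g} finishes the proof.
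\end{IEEEproof}

\begin{corollary}
For every association, the rate of Algorithm~\ref{alg} is
\begin{enumerate}
\item at most $4(r+1)!\,2^{r(r+2)}$ times the rate of any one-shot scheme with uncoded prefetching, if $\gamma\le1/(2r)$;
\item at most $(r+1)(2r)^rR_{\rm IC}$, if $\gamma>1/(2r)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first part follows from Theorems~\ref{thm:scheme} and~\ref{thm:oneshot}. For the second, let $L_{\C}$ be the number of users with access set $\C$. The choice $x_{u,\C_u}=1$ shows that $\Lambda\le\max_{\C}L_{\C}\rho^{-|\C|}$. Placing these users first in \eqref{eq:IC} gives $R_{\rm IC}\ge L_{\C}(1-\gamma)^{|\C|}\ge(2r)^{-r}L_{\C}\rho^{-|\C|}$.
\end{IEEEproof}

In Example~\ref{ex:graph} with $\gamma\le1/4$, the optimal one-shot rate is thus $\Theta(\min\{K,d/\gamma,1/\gamma^2\})$ for every simple $d$-regular graph.

\section{Extension to Linear Schemes and Random Associations}
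\label{sec:linear}

We now allow coded prefetching and joint decoding. All access sets in this section have size $r$. Until Section~\ref{sec:stair} we fix $1\le k<r$ and call a set of caches \emph{small} if it has at most $k$ elements. The letter $C$ denotes positive constants that depend only on $r$ and may change from line to line.

The proof gives extra side information to every small set of caches. This information is chosen so that, whichever small set one starts from, a random collection of about $1/\gamma$ further caches does not determine any direction of the library too accurately. We then show that what $r$ caches know is controlled by what their small subsets know, apart from a fraction $O(\gamma^{k+1})$ of the library. This fraction is a quadratic expression in data attached to small sets, so it can be estimated on a sparse random association.

\subsection{Mixing Groups of Users}

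For an $r$-set $\C$, let $\cP(\C)$ be the set of ordered pairs $(B,D)$ of small subsets of $\C$ whose union is not small. Let $\C^*$ be a uniformly random $r$-subset of $[c]$, and put $q_B=\Pr(B\subseteq\C^*)\le(r/c)^{|B|}$. A nonempty group $\cU$ of users is \emph{$\epsilon$-mixing} if the following two conditions hold.
\begin{enumerate}
\item[(M1)] Every small $B$ lies in the access sets of at most $2q_B|\cU|$ users of $\cU$.
\item[(M2)] For all vectors $v_B$ of norm at most $1$ in any Euclidean space,
\[
\frac1{|\cU|}\sum_{u\in\cU}\ \sum_{(B,D)\in\cP(\C_u)}\langle v_B,v_D\rangle\le\E\sum_{(B,D)\in\cP(\C^*)}\langle v_B,v_D\rangle+\epsilon .
\]
\end{enumerate}

\begin{lemma}
\label{lem:mix}
Fix $\epsilon>0$. Suppose that the access sets in $\cU$ are independent and uniform, and that $|\cU|/(c^k\log c)\to\infty$ as $c\to\infty$. Then $\cU$ is $\epsilon$-mixing with probability tending to one.
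\end{lemma}
\begin{IEEEproof}
There are at most $(c+1)^k$ small sets, and each has $q_B\ge c^{-k}$. The Chernoff bound and a union bound give (M1).

For (M2), use matrices indexed by the small sets. Let $Z_{\C}$ be diagonal, with entry $1/q_B$ if $B\subseteq\C$ and $0$ otherwise. Let $Y'_{\C}$ be the indicator matrix of $\cP(\C)$, and put $Y_{\C}=Z_{\C}^{1/2}Y'_{\C}Z_{\C}^{1/2}$. We have $\|Y'_{\C}\|\le2^r$, $\|Z_{\C}\|\le c^k$ and $\E Z_{\C^*}=I$. Hence $\|Y_{\C}\|\le2^rc^k$ and $\E Y_{\C^*}^2\preceq4^rc^kI$.

The matrix Bernstein inequality \cite{Tropp} concerns independent centered symmetric $d\times d$ matrices $X_i$ with $\|X_i\|\le b$ and $\|\sum\E X_i^2\|\le v$. It states that $\Pr(\|\sum X_i\|\ge t)\le2d\exp(-t^2/(2v+2bt/3))$. Thus, with probability tending to one,
\[
\Big\|\frac1{|\cU|}\sum_{u\in\cU}Y_{\C_u}-\E Y_{\C^*}\Big\|\le2^{-r}\epsilon .
\]
Evaluate this quadratic form on each coordinate of $(\sqrt{q_B}\,v_B)_B$ and add the results. Since $\sum_Bq_B\le2^r$, we obtain (M2).
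\end{IEEEproof}

\subsection{Balanced Weight Systems}

A \emph{weight system} is a family of real positive semidefinite $n\times n$ matrices $H_U$, one for each small set $U$, with $H_\emptyset\succeq I$. For any $B\subseteq[c]$ and any nonempty small $V$, put
\[
\Sigma_B=\Big(\sum_{U\subseteq B}H_U\Big)^{-1},\qquad \Sigma_V^-=\Big(\sum_{U\subsetneq V}H_U\Big)^{-1},
\]
where the sums run over small sets. One may think of $H_U$ as the precision of a noisy observation given to anyone who reads all caches of $U$. Then $\Sigma_B$ is the error covariance of a reader of $B$.

Fix numbers $\beta_0,\ldots,\beta_k$, depending only on $k$, such that
\begin{equation}
0<\beta_0\le\frac14,\qquad 0<\beta_l\le\frac{\beta_{l-1}}{8L_l^{k}},\quad\text{where } L_l=\frac{4\cdot8^k}{\beta_{l-1}}\qquad(1\le l\le k),
\label{eq:beta}
\end{equation}
and such that $1,\beta_0,\ldots,\beta_k$ are linearly independent over $\mathbb Q$. Let $s$ be a positive integer with $p=s/c\le\beta_k/4$. Let $X$ be a random set containing each cache independently with probability $p$, and write $\bar\Sigma_U=\E\Sigma_{U\cup X}$. The weight system is \emph{balanced} if
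\begin{equation}
\bar\Sigma_U\succeq\tfrac12\beta_{|U|}\Sigma_U\qquad\text{for all small }U.
\label{eq:bal}
\end{equation}

We represent a weight system by subspaces. Let $\cH$ be the orthogonal sum of copies of $\mathbb R^n$, with one block for each small set. Define $\pi:\cH\to\mathbb R^n$ by $\pi h=\sum_UH_U^{1/2}h_U$. For $B\subseteq[c]$, let $\cH_B$ consist of the vectors in $\ker\pi$ that are supported on the blocks $U\subseteq B$, and let $P_B$ be the orthogonal projection onto $\cH_B$. These spaces increase with $B$, and $\cH_\emptyset=0$. The restriction $\pi_B$ of $\pi$ to the blocks $U\subseteq B$ satisfies $\pi_B\pi_B^{\mathsf T}=\Sigma_B^{-1}$. Consequently,
\begin{equation}
\|(I-P_B)h\|^2=(\pi h)^{\mathsf T}\Sigma_B(\pi h)\qquad\text{if $h$ is supported on the blocks }U\subseteq B.
\label{eq:dist}
\end{equation}

For disjoint sets $D$ and $U$ with small union, define the differences
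\[
\Delta_{D|U}=\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}P_{U\cup D'},\qquad \Delta_D=\Delta_{D|\emptyset},
\]
as in the Hoeffding decomposition \cite{ES}. Then $P_B=\sum_{D\subseteq B}\Delta_D$ for small $B$. If $J\subseteq D$, then $\Delta_{D|U}$ is a signed sum of the operators $\Delta_{D\setminus J\,|\,U\cup J'}$ with $J'\subseteq J$. The Cauchy--Schwarz inequality gives
\begin{equation}
\Delta_{D|U}^2\preceq2^{|J|}\sum_{J'\subseteq J}\Delta_{D\setminus J\,|\,U\cup J'}^2 .
\label{eq:split}
\end{equation}
For $|U|+i\le k$, put
\[
Q_{U,i}=\sum_{|D|=i,\ D\cap U=\emptyset}p^{i}\Delta_{D|U}^2 .
\]
In particular, $Q_{U,0}=P_U$.

\begin{lemma}
\label{lem:bessel}
In a balanced weight system, if $i\ge1$ and $l=|U|+i\le k$, then
\[
Q_{U,i}\preceq L_l^{i}\;\E[P_{U\cup X}-P_U].
\]
\end{lemma}
\begin{IEEEproof}
Write $\bar P=\E[P_{U\cup X}-P_U]$ and $\beta=\beta_{|U|}$. We first bound $\|\bar P\|$. This operator vanishes on $\cH_U$. A vector orthogonal to $\cH_U$ has the form $h+h'$, where $h\perp\cH_U$ is supported on the blocks inside $U$, and $h'$ is supported on the other blocks. By \eqref{eq:bal} and \eqref{eq:dist}, $\E\|P_{U\cup X}h\|^2\le(1-\beta/2)\|h\|^2$. A block of $h'$ lies inside $U\cup X$ with probability at most $p$, so $\E\|P_{U\cup X}h'\|^2\le p\|h'\|^2$. The triangle and Cauchy--Schwarz inequalities give
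\begin{equation}
\|\bar P\|\le1-\beta/2+p\le1-\beta/4 .
\label{eq:gap}
\end{equation}

We now use induction on $i$. Write $Q=Q_{U,i}$. In the sums below, $D$ ranges over the $i$-sets disjoint from $U$. For $J$ disjoint from $U$, put
\[
Q^J=\sum_{D\supseteq J}p^{|D\setminus J|}\Delta_{D|U}^2 .
\]
For $J\ne\emptyset$, inequality \eqref{eq:split} and the induction hypothesis give $\|Q^J\|\le\nu$, where $\nu=4^kL_l^{i-1}$. For $i=1$ this uses only that projections have norm at most $1$. Also, $\sum_{J\neq\emptyset}p^{|J|}Q^J=(2^i-1)Q$.

Fix $h\in\cH$ and consider the random vector $y=\sum_{D\subseteq X}\Delta_{D|U}^2h$. Expanding it in products of the centered indicators $\mathbf 1\{a\in X\}-p$ gives
\[
\E\|y\|^2=\sum_J(p-p^2)^{|J|}\|Q^Jh\|^2\le\mu\langle h,Qh\rangle,\qquad\text{where }\mu=\|Q\|+2^k\nu .
\]
The vector $y$ lies in $\cH_{U\cup X}$ and is orthogonal to $\cH_U$. Hence
\[
\langle h,Qh\rangle^2=(\E\langle h,y\rangle)^2\le\langle h,\bar Ph\rangle\,\E\|y\|^2 .
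\]
Together these inequalities give $Q\preceq\mu\bar P$. Taking norms and using \eqref{eq:gap}, we get $\mu-2^k\nu\le\mu(1-\beta/4)$. Since $\beta\ge\beta_{l-1}$, it follows that $\mu\le4\cdot2^k\nu/\beta\le L_l^i$.
\end{IEEEproof}

The next lemma constructs balanced systems. It is related to the radial isotropic position of Barthe \cite{Barthe} and Forster \cite{Forster}, and to its versions for subspaces \cite{BCCT,DH}. Those results balance a single family of subspaces. Here balance is needed relative to every small set at once. The proof uses three standard facts.
\begin{enumerate}
\item[(F1)] An unbounded semialgebraic set contains a semialgebraic curve that tends to infinity as its parameter $t\to\infty$ \cite{BCR}.
\item[(F2)] A semialgebraic function of $t$ is continuously differentiable and monotone for large $t$. If it is positive, it is asymptotic to $at^{\xi}$ for some $a>0$ and $\xi\in\mathbb Q$ \cite{BCR}.
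\item[(F3)] Let $\Omega$ be relatively open in $\mathbb R^d\times[0,\tau_0]$, and let $f:\Omega\to\mathbb R^d$ be continuous with compact zero set. Then the Brouwer degree at $0$ of $f(\cdot,\tau)$ on the slice of $\Omega$ at $\tau$ does not depend on $\tau$ \cite{LS}.
\end{enumerate}

\begin{lemma}
\label{lem:balance}
Let $\Pi_0,\Pi_1,\ldots,\Pi_c$ be orthogonal projections on $\mathbb R^n$ with
\begin{equation}
\rank\Pi_0+p\sum_{a=1}^c\rank\Pi_a\le n/4 .
\label{eq:ranks}
\end{equation}
For every $\tau_0>0$ there is a balanced weight system with
\[
H_\emptyset\succeq I+\tau_0\Pi_0,\qquad H_{\{a\}}\succeq\tau_0\Pi_a\ \text{ for all }a\in[c],\qquad \tr\Sigma_\emptyset\ge n/2 .
\]
\end{lemma}
\begin{IEEEproof}
For $\tau\in[0,\tau_0]$, let $H^0_\emptyset=I+\tau\Pi_0$ and $H^0_{\{a\}}=\tau\Pi_a$, and let $H^0_U=0$ for all other small $U$. We consider systems $H_U=H^0_U+A_U$ with $A_U\succeq0$. Define the potential
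\[
\Psi=-\E\log\det\Sigma_X+\beta_0\log\det\Sigma_\emptyset+\sum_{V\ne\emptyset}\beta_{|V|}p^{|V|}\log\frac{\det\Sigma_V}{\det\Sigma_V^-},
\]
where $V$ ranges over small sets. Its gradient with respect to $H_U$ is $p^{|U|}G_U$, where
\[
G_U=\bar\Sigma_U-\beta_{|U|}\Sigma_U+\Xi_U,\qquad \Xi_U=\sum_{V\supsetneq U}\beta_{|V|}p^{|V\setminus U|}(\Sigma_V^--\Sigma_V).
\]
Call $(A,\tau)$ \emph{stationary} if $G_U\succeq0$ and $\tr(A_UG_U)=0$ for all small $U$. Let $\mathcal Z$ be the set of stationary points whose weight system is balanced. This set is closed and semialgebraic.

\emph{Step 1: On $\mathcal Z$, the inequalities \eqref{eq:bal} are strict.}
Let $U\subsetneq V$ with $V$ small. Let $P_V^-$ project onto the vectors of $\ker\pi$ that are supported on the blocks indexed by proper subsets of $V$. The projection $P_V-P_V^-$ annihilates $P_{V'}$ for every $V'\subsetneq V$. It is therefore unchanged when multiplied on either side by $\Delta_{V\setminus U|U}$, and so $P_V-P_V^-\preceq\Delta_{V\setminus U|U}^2$.

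Apply Lemma~\ref{lem:bessel} to vectors in the block $\emptyset$, which $\pi$ maps onto $\mathbb R^n$. By \eqref{eq:dist}, its analogue for $P_V^-$, and \eqref{eq:beta}, every balanced system satisfies
\begin{equation}
\Xi_U\preceq\sum_{l>|U|}\beta_lL_l^k\,(\Sigma_U-\bar\Sigma_U)\preceq\tfrac14\beta_{|U|}(\Sigma_U-\bar\Sigma_U).
\label{eq:Xi}
\end{equation}
On $\mathcal Z$ we have $G_U\succeq0$, and hence $\bar\Sigma_U\succeq\frac34\beta_{|U|}\Sigma_U$. Inequality \eqref{eq:Xi} also gives
\begin{equation}
0\preceq G_U\preceq(1-\beta_{|U|})\Sigma_U-\tfrac12(\Sigma_U-\bar\Sigma_U)\preceq\Sigma_U\preceq I\qquad\text{on }\mathcal Z.
\label{eq:G}
\end{equation}

\emph{Step 2: On $\mathcal Z$, we have $\tr\Sigma_\emptyset\ge n/2$.}
Multiplying all $H_U$ by $\lambda$ adds $(1-\beta_0)n\log\lambda$ to $\Psi$. Differentiating in $\lambda$ and using stationarity, we obtain
\begin{equation}
(1-\beta_0)n=\tr G_\emptyset+\tau\tr(\Pi_0G_\emptyset)+p\sum_a\tau\tr(\Pi_aG_{\{a\}}).
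\label{eq:euler}
\end{equation}
Since $\tau\Pi_a\preceq\Sigma_{\{a\}}^{-1}$, we have $\tau\tr(\Pi_a\Sigma_{\{a\}})\le\rank\Pi_a$. Likewise, $\tau\tr(\Pi_0\Sigma_\emptyset)\le\rank\Pi_0$. By \eqref{eq:G} and \eqref{eq:ranks}, the right side of \eqref{eq:euler} is at most $\tr\Sigma_\emptyset+n/4$. The left side is at least $3n/4$.

\emph{Step 3: The only point of $\mathcal Z$ with $\tau=0$ has $A=0$.}
At $\tau=0$, relations \eqref{eq:G} and \eqref{eq:euler} give
\[
(1-\beta_0)n\le(1-\beta_0)\tr\Sigma_\emptyset-\tfrac12\tr(\Sigma_\emptyset-\bar\Sigma_\emptyset).
\]
Since $\bar\Sigma_\emptyset\preceq\Sigma_\emptyset\preceq I$, this forces $\bar\Sigma_\emptyset=I$. Hence $\Sigma_{[c]}=I$ and $A=0$. Conversely, at $(A,\tau)=(0,0)$ we have $G_U=(1-\beta_{|U|})I$, and this point lies in $\mathcal Z$.

\emph{Step 4: $\mathcal Z$ is compact.}
Otherwise, (F1) gives a semialgebraic curve $(A(t),\tau(t))$ in $\mathcal Z$ with $\|A(t)\|\to\infty$. For fixed $t$, the function $t'\mapsto\tr(A_U(t')G_U(t))$ is nonnegative and vanishes at $t'=t$. Its derivative there is zero. Hence, for large $t$,
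\[
\frac{d\Psi}{dt}=\frac{d\tau}{dt}\Big(\tr(\Pi_0G_\emptyset)+p\sum_a\tr(\Pi_aG_{\{a\}})\Big).
\]
The second factor is bounded by \eqref{eq:G}, and $\tau(t)$ is bounded and eventually monotone. Thus $\Psi$ stays bounded as $t\to\infty$.

By (F2), we have $-\log\det\Sigma_B=\xi_B\log t+O(1)$ with rational $\xi_B\ge0$, and similarly for each $\Sigma_V^-$. Since $p$ is rational,
\[
\Psi=\Big(\E\xi_X+\sum_{l=0}^k\beta_l\zeta_l\Big)\log t+O(1)
\]
with $\E\xi_X$ and all $\zeta_l$ rational. Linear independence over $\mathbb Q$ forces $\E\xi_X=0$, and so $\xi_{[c]}=0$. But $\det\Sigma_{[c]}^{-1}\ge\max_U\|A_U\|\to\infty$, which is a contradiction.

\emph{Step 5: $\mathcal Z$ has a point with $\tau=\tau_0$.}
Let $[\,\cdot\,]_+$ take the positive part of each matrix in a family of symmetric matrices. For arbitrary symmetric $A=(A_U)$, put
\[
f(A,\tau)=A-\big[\,[A]_+-G([A]_+,\tau)\,\big]_+ .
\]
The zeros of $f$ are exactly the stationary points. Let $\Omega$ be the relatively open set on which the system built from $([A]_+,\tau)$ satisfies \eqref{eq:bal} strictly. By Step~1, the zero set of $f$ in $\Omega$ is $\mathcal Z$, which is compact by Step~4. By Step~3, its only point with $\tau=0$ has $A=0$. All $G_U$ are positive definite there, so $f(A,0)=A$ for $A$ near $0$. The degree at $\tau=0$ is therefore $1$. By (F3), $\mathcal Z$ has a point with $\tau=\tau_0$. Together with Step~2, this proves the lemma.
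\end{IEEEproof}

\subsection{Reduction to Small Subsets}

For an $r$-set $\C$, define
\[
e(\C)=\sum_{(B,D)\in\cP(\C)}\|\Delta_B\Delta_D\|_F^2=\sum_{(B,D)\in\cP(\C)}\tr(\Delta_B^2\Delta_D^2).
\]

\begin{lemma}
\label{lem:local}
For every weight system and every $r$-set $\C$, there is an orthogonal projection $\Theta_{\C}$ of rank at most $Ce(\C)$ such that
\[
P_{\C}\preceq\Theta_{\C}+C\sum_{B\subseteq\C,\ 1\le|B|\le k}\Delta_B^2 .
\]
\end{lemma}
\begin{IEEEproof}
In this proof, $B,B',D,U,V$ range over the small subsets of $\C$. Let $\sigma:\bigoplus_B\cH_B\to\cH_{\C}$ be the summation map on the external direct sum. It is onto, because $H_\emptyset$ is invertible: each block $h_B$ of a vector in $\cH_{\C}$ can be completed to a vector of $\cH_B$ using the block $\emptyset$.

Fix $B'$ and put $O_U=\sum\Delta_B\Delta_D$, where the sum is over $B$ and $D\subseteq B'$ with $B\cup D=U$. Then
\[
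\sum_{U\subseteq V}O_U=P_VP_{V\cap B'}=P_{V\cap B'}\qquad\text{for every }V.
\]
By M\"obius inversion, $O_U=\Delta_U$ if $U\subseteq B'$, and $O_U=0$ otherwise. Therefore
\begin{equation}
\sum_B\Delta_BP_{B'}=P_{B'}+\sum_{(B,D)\in\cP(\C),\ D\subseteq B'}\Delta_B\Delta_D .
\label{eq:mobius}
\end{equation}
For $z\in\cH$ and $y\in\bigoplus_B\cH_B$, define elements of $\bigoplus_B\cH_B$ by
\[
(\delta z)_B=\Delta_Bz,\qquad(\mathcal Ey)_B=\sum_{B'}\ \sum_{D\subseteq B':\ (B,D)\in\cP(\C)}\Delta_B\Delta_Dy_{B'} .
\]
Then $\|\delta\|\le C$ and $\|\mathcal E\|_F^2\le Ce(\C)$. Identity \eqref{eq:mobius} says that $\sigma(\delta\sigma y-\mathcal Ey)=\sigma y$.

If $y\perp\ker\sigma$, then $y$ is the shortest preimage of $\sigma y$. Hence $\|y\|\le C\|\sigma y\|+\|\mathcal Ey\|$. On $(\ker\sigma)^\perp$, the operator $\mathcal E$ has at most $4\|\mathcal E\|_F^2$ singular values above $1/2$. So there is a subspace $\cH'\subseteq\cH_{\C}$ of codimension at most $Ce(\C)$ in which every $z$ equals $\sigma y$ for some $y$ with $\|y\|\le C\|z\|$. For such $z$ and any $h\in\cH$,
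\[
\langle h,z\rangle=\sum_B\langle P_Bh,y_B\rangle\le C\|z\|\Big(\sum_B\|P_Bh\|^2\Big)^{1/2}.
\]
Thus the projection onto $\cH'$ is at most $C\sum_BP_B$. Let $\Theta_{\C}$ project onto the orthogonal complement of $\cH'$ in $\cH_{\C}$. The lemma follows because $P_B=P_B^2\preceq2^k\sum_{\emptyset\ne D\subseteq B}\Delta_D^2$.
\end{IEEEproof}

\begin{lemma}
\label{lem:error}
In a balanced weight system, $\E e(\C^*)\le Cs^{-k-1}n$.
\end{lemma}
\begin{IEEEproof}
Since $q_{B\cup D}\le(rp/s)^{|B\cup D|}$, it suffices to prove that
\begin{equation}
\sum_{B,D}p^{|B\cup D|}\|\Delta_B\Delta_D\|_F^2\le Cn,
\label{eq:sumBD}
\end{equation}
where $B$ and $D$ are small and $B\cup D$ is not.

Let $E_V$ be the projection onto the block $V$. Put $J=B\cap D$, which is a proper subset of $B$. Each $\Delta_B$ is supported on the blocks inside $B$, so $\Delta_B\Delta_D=\Delta_B(\sum_{V\subseteq J}E_V)\Delta_D$. For fixed $B$ and $J$, inequality \eqref{eq:split} and Lemma~\ref{lem:bessel} give $\sum_Dp^{|D\setminus J|}\Delta_D^2\preceq CI$. The left side of \eqref{eq:sumBD} is therefore at most
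\[
C\sum_V\ \sum_{B\supsetneq V}p^{|B|}\|\Delta_BE_V\|_F^2 .
\]
We have $P_{B'}E_V=0$ unless $V\subseteq B'$, and so $\Delta_BE_V=\Delta_{B\setminus V|V}E_V$. Lemma~\ref{lem:bessel} gives $Q_{V,i}\preceq C(I-P_V)$ for $i\ge1$. By \eqref{eq:dist}, the last display is at most
\[
C\sum_Vp^{|V|}\tr\big(E_V(I-P_V)E_V\big)=C\sum_Vp^{|V|}\tr(H_V\Sigma_V).
\]
By \eqref{eq:bal}, this is at most a constant times
\[
\sum_Vp^{|V|}\tr(H_V\bar\Sigma_V)=\E\sum_{V\subseteq X}\tr(H_V\Sigma_X)=n .
\]
This proves \eqref{eq:sumBD}.
\end{IEEEproof}

\subsection{Lower Bound}

\begin{theorem}
\label{thm:linear}
Let $1\le k<r$. There is a constant $\kappa\ge1$, depending only on $r$, with the following property. Put $s=\lfloor1/(16\gamma)\rfloor$ and $m=\lfloor s^{k+1}/\kappa\rfloor$, and suppose that $s\ge\kappa$ and $c\ge\kappa s$. If the association contains $m$ disjoint groups of equal size that are $s^{-k-1}$-mixing, then every linear scheme over a field of characteristic zero has rate $R>m/8$.
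\end{theorem}
\begin{IEEEproof}
The coefficients of the scheme generate a field that embeds in $\mathbb C$. Separating real and imaginary parts gives a real scheme with the same $M$ and $R$. So we may work over $\mathbb R$. Suppose that $R\le m/8$, and take $\kappa\ge4/\beta_k$, so that $p=s/c\le\beta_k/4$.

Let the groups be $\cU_1,\ldots,\cU_m$. Choose $m$ disjoint bundles of $\ell=\lfloor N/m\rfloor$ files each, and set the remaining files to zero. The library is then a vector in $\mathbb R^n$, where $n=m\ell F\ge NF/2$. Let $\Phi_i$ be the coordinate projection onto bundle $i$. Since $|\cU_i|\le\ell$, cyclic shifts give $\ell$ vectors of distinct demands in which every user of $\cU_i$ requests every file of bundle $i$ once.

Let $\Pi_0$ be the orthogonal projection whose kernel consists of the libraries for which all $\ell$ broadcasts vanish. Let $\Pi_a$ be the orthogonal projection whose kernel consists of the libraries for which the content of cache $a$ vanishes. Then
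\[
\rank\Pi_0\le\ell RF\le n/8,\qquad p\sum_a\rank\Pi_a\le sMF\le2s\gamma n\le n/8 .
\]
By decodability, a library annihilated by $\Pi_0$ and by all $\Pi_a$ with $a\in\C_u$ is annihilated by $\Phi_i$, for every $u\in\cU_i$. Hence there is a finite number $\omega$, depending on the scheme, such that
\begin{equation}
\Phi_i\preceq\omega\Big(\Pi_0+\sum_{a\in\C_u}\Pi_a\Big)\qquad\text{for all $i$ and all }u\in\cU_i .
\label{eq:decode}
\end{equation}

Take the balanced system of Lemma~\ref{lem:balance} with $\tau_0=\omega s^{k+1}$. Since $\sum_i\Phi_i=I$, some $i$ has $\tr(\Phi_i\Sigma_\emptyset)\ge n/(2m)$. Let $\Upsilon$ act as $H_\emptyset^{-1/2}\Phi_iH_\emptyset^{-1/2}$ on the block $\emptyset$ of $\cH$, and as zero on the other blocks. Then $0\preceq\Upsilon\preceq I$ and $\tr\Upsilon\ge n/(2m)$. By \eqref{eq:dist} and \eqref{eq:decode}, every $u\in\cU_i$ satisfies
\begin{equation}
\tr\big(\Upsilon(I-P_{\C_u})\big)=\tr(\Phi_i\Sigma_{\C_u})\le\omega n/\tau_0=s^{-k-1}n .
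\label{eq:known}
\end{equation}

We now average the two terms of Lemma~\ref{lem:local} over $u\in\cU_i$. By (M1) and Lemma~\ref{lem:bessel},
\[
\frac1{|\cU_i|}\sum_{u\in\cU_i}\ \sum_{B\subseteq\C_u,\ 1\le|B|\le k}\Delta_B^2\preceq2\sum_{l=1}^k(r/s)^lQ_{\emptyset,l}\preceq\frac Cs I .
\]
Each $\Delta_B$ has norm at most $2^k$ and rank at most $2^kn$, so $\|\Delta_B^2\|_F^2\le32^kn$. Apply (M2) to the vectors $\Delta_B^2/\sqrt{32^kn}$ with the Frobenius inner product. Together with Lemma~\ref{lem:error}, this shows that the average of $e(\C_u)$ is at most $Cs^{-k-1}n$. Lemma~\ref{lem:local} and \eqref{eq:known} now give
\[
\tr\Upsilon\le\frac{C_*}{s}\tr\Upsilon+C_*s^{-k-1}n ,
\]
where $C_*$ depends only on $r$. Take $\kappa\ge5C_*$. Then $C_*/s\le1/2$, so $n/(4m)\le C_*s^{-k-1}n$. This contradicts $m\le s^{k+1}/(5C_*)$.
\end{IEEEproof}

\subsection{The Optimal Rate for Random Associations}
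\label{sec:stair}

\begin{theorem}
\label{thm:stair}
Fix $r$ and a non-integer $\alpha\in(0,r)$, and put $j=\lceil\alpha\rceil$. There are positive constants $\gamma_0$ and $C_1$, depending only on $r$, and $C_2$, depending only on $r$ and $\alpha$, with the following property. Fix $0<\gamma\le\gamma_0$. Let $K=\lfloor c^\alpha\rfloor\le N$ users choose their access sets independently and uniformly among the $r$-subsets of $[c]$. Then, with probability tending to one as $c\to\infty$:
\begin{enumerate}
\item Algorithm~\ref{alg} with decentralized prefetching has rate at most $C_2\gamma^{-j}$.
\item Every linear scheme over a field of characteristic zero, and every one-shot scheme with uncoded prefetching over any field, has rate at least $C_1\gamma^{-j}$, for every file size.
\item The index coding bound \eqref{eq:IC} satisfies $R_{\rm IC}\le C_2\gamma^{-1}$.
\end{enumerate}
\end{theorem}
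\begin{IEEEproof}
1) Let $b=\lfloor j/(j-\alpha)\rfloor+1$. The probability that some $j$-set lies in the access sets of $b$ users is at most $c^j\big(K(r/c)^j\big)^b$, which tends to zero. Outside this event, every $\cD(\cU)$ contains at least $|\cU|/b$ sets of size $j$. Hence $\Lambda\le b\rho^{-j}\le b\gamma^{-j}$, and Theorem~\ref{thm:scheme} applies.

2) Take $\gamma_0\le1/(4r)$, so that $\rho\le2\gamma\le1$. The choice $\cU=[K]$ in \eqref{eq:Lambda} gives
\[
\Lambda\ge\frac{K}{jc^{j-1}+2^rK\rho^j}\ge(1-o(1))\,4^{-r}\gamma^{-j}.
\]
Theorem~\ref{thm:oneshot} then gives the bound for one-shot schemes.

For linear schemes with $j\ge2$, put $k=j-1$. The numbers $s$ and $m$ of Theorem~\ref{thm:linear} do not depend on $c$, and $s\ge\kappa$ if $\gamma_0$ is small enough. Form $m$ disjoint groups of $\lfloor K/m\rfloor$ users. Since $\alpha>k$, Lemma~\ref{lem:mix} shows that all of them are $s^{-k-1}$-mixing with probability tending to one. Theorem~\ref{thm:linear} gives $R>m/8\ge C_1\gamma^{-j}$.

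For $j=1$ we use the cut-set argument of \cite{MaN1}. Let $i=\lfloor1/(4r\gamma)\rfloor$. Any $i$ users recover $i\lfloor N/i\rfloor$ files from $\lfloor N/i\rfloor$ broadcasts and at most $ir$ caches. Hence $R\ge i-irM/\lfloor N/i\rfloor\ge i/2\ge1/(16r\gamma)$.

3) Let $b'=\lceil2/(r-\alpha)\rceil$. The probability that some set of $i\le\log^2c$ caches contains the access sets of $b'i$ users is at most
\[
\sum_{1\le i\le\log^2c}\Big[c\,\big(K(i/c)^r\big)^{b'}\Big]^i ,
\]
which tends to zero. Outside this event, any $l$ users together reach at least $\min\{l/b',\log^2c\}$ caches. Therefore
\[
R_{\rm IC}\le\sum_{l\ge1}e^{-\gamma l/b'}+Ke^{-\gamma\log^2c}\le b'/\gamma+o(1),
\]
which proves the third claim.
\end{IEEEproof}

\begin{example}
Let $r=5$ and $K=\lfloor c^{5/2}\rfloor$. The index coding bound is $O(\gamma^{-1})$. By Remark~\ref{rem:DTR}, the scheme of \cite{DTR} has rate $\Omega(\gamma^{-5})$. The optimal rate in both classes of Theorem~\ref{thm:stair} is $\Theta(\gamma^{-3})$.
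\end{example}

\begin{remark}
Fix the association, $N$, $F$, and the numbers of stored and transmitted symbols. The existence of a linear scheme is then expressed by polynomial equations with integer coefficients. By the Nullstellensatz, if they have no complex solution, they have no solution in all but finitely many characteristics. So Theorem~\ref{thm:linear} also holds over every field of sufficiently large characteristic. The threshold may depend on all the parameters, including $F$.
\end{remark}

\section{Conclusion}
\label{sec:concl}

For bounded access degree $r$ and $\gamma\le1/(2r)$, one linear program determines the optimal one-shot rate under uncoded prefetching for every association, up to a factor depending only on $r$. Decentralized prefetching attains this rate up to the same kind of factor. For a random association of $c^\alpha$ users, with $\alpha<r$ not an integer and $\gamma$ small and fixed, the rate has order $\gamma^{-\lceil\alpha\rceil}$, and no linear scheme in characteristic zero has a lower order. It remains open whether $\Lambda$ is the correct order for linear schemes on every association, and whether codes in small characteristic or nonlinear codes can do better.

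\end{document}
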